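\documentclass[aps,prl,twocolumn,floatfix]{revtex4-2}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\theoremstyle{remark}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{\textbf{A short proof of concept identifiability via a determinant identity}}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
A learned variable can be interpreted physically only if the data determine it. Duffy, Fredriksson, O'Riordan and Gilligan-Lee recently showed that $r+2$ sufficiently diverse environments determine $r$ latent concepts up to permutation, scaling and translation. We give a short, elementary proof of their theorem. One vanishing determinant shows that the map between any two descriptions of the data is fractional linear in each latent coordinate. Being continuous, it has no pole, so it is affine in each coordinate, and a comparison of quadratic coefficients finishes the argument. The proof also gives more: the surjectivity and diversity assumptions on the competing description can be dropped.
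\end{abstract}

\maketitle

Two models may fit the same measurements while disagreeing about the hidden variables behind them. An identifiability theorem limits such disagreement. When a system is observed in several environments, the usual starting point is that both models must give the same log-density ratios between environments~\cite{Hyvarinen2019,Khemakhem2020,Yi2026}. The difficulty lies in deducing from this that their variables agree.

For $r$ variables with Gaussian modulation, $2r+1$ suitable environments give enough ratios to solve linearly for the variables and their squares~\cite{Khemakhem2020,Sorrenson2020}. Rajendran \emph{et al.}~\cite{Rajendran2024} needed only $r+2$ environments, provided that any two concepts are separated by an environment selecting just one of them. Duffy \emph{et al.}~\cite{Duffy2026} removed this proviso. Their five-step proof, the only one we know of, first reconstructs the model coefficients from the stationary points of weighted sums of the ratios, and then recovers the concepts.

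Here we prove the theorem of Ref.~\cite{Duffy2026} by solving directly for the map between the two sets of concepts. We use only the chain rule, continuity, and elementary facts about determinants and polynomials.

\textit{Framework---}We work with the selection model of Refs.~\cite{Rajendran2024,Duffy2026}, in which each environment reweights a common ensemble by one Gaussian factor per concept.

\emph{Setup---}A diffeomorphism $f:\mathbb R^n\to\mathcal X$ sends the latent state $z$ to the observation $x$. The concept map is
\begin{equation}\label{eq:concepts}
 c(x)=Af^{-1}(x),\quad A\in\mathbb R^{r\times n},\quad \operatorname{rank}(A)=r.
\end{equation}
Given a background density $p_0>0$, environment $e\in\{1,\ldots,r+2\}$ has latent density
\begin{equation}\label{eq:selection}
 p_e(z)\propto p_0(z)\exp\!\left[-\sum_{i=1}^r\frac{((Az)_i-\mu_{ei})^2}{2\sigma_{ei}^2}\right].
\end{equation}
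Let $\Phi(x)\in\mathbb R^{r+1}$ list the observable ratios $\log[p_1(x)/p_e(x)]$ for $e\ge2$. Neither $p_0$ nor the volume factor of $f$ survives in a ratio, so
\begin{equation}\label{eq:phi}
 \Phi=F\circ c,\qquad F(u)=\tfrac12Mu^{\odot2}-Bu+\alpha.
\end{equation}
Here $\odot$ is the entrywise product, $\alpha$ is constant, and the \emph{contrast} matrices $M,B\in\mathbb R^{(r+1)\times r}$ have entries $\sigma_{ei}^{-2}-\sigma_{1i}^{-2}$ and $\mu_{ei}\sigma_{ei}^{-2}-\mu_{1i}\sigma_{1i}^{-2}$, respectively.

We mark the quantities of a second model with tildes. If it generates the same environment distributions, its ratios equal $\Phi$ almost everywhere, and hence everywhere by continuity:
\begin{equation}\label{eq:same}
 \widetilde F\circ\widetilde c=F\circ c,\qquad
 \widetilde F(u)=\tfrac12\widetilde Mu^{\odot2}-\widetilde Bu+\widetilde\alpha.
\end{equation}
No other relation between the models will be used.

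\begin{theorem}[Identification of concepts]\label{thm:main}
Let the model \eqref{eq:concepts}--\eqref{eq:phi} satisfy, for some $v\in\ker(M^\top)$,
\begin{equation}\label{eq:diversity}
 \operatorname{rank}(M)=r,\qquad (B^\top v)_i\ne0\quad(i=1,\ldots,r).
\end{equation}
If Eq.~\eqref{eq:same} holds with $\widetilde c:\mathcal X\to\mathbb R^r$ differentiable and $\operatorname{rank}(\widetilde M)=r$, then
\begin{equation}\label{eq:ambiguity}
 \widetilde c(x)=PDc(x)+t\qquad(x\in\mathcal X)
\end{equation}
for a permutation matrix $P$, an invertible diagonal matrix $D$ and a vector $t\in\mathbb R^r$.
\end{theorem}

Condition \eqref{eq:diversity} is the diversity assumption of Ref.~\cite{Duffy2026}. Theorem~1 of that work assumes in addition that $\widetilde c$ is smooth and onto $\mathbb R^r$, and that $(\widetilde M,\widetilde B)$ has a kernel vector as in \eqref{eq:diversity}. It is therefore contained in the statement above, for all $n\ge r$. The complete proof is in the Appendix.

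\textit{Relation to earlier proofs---}The proof in Ref.~\cite{Duffy2026} classifies the weights $w$ for which $w^\top\Phi$ has no stationary point. It reads the directions of the columns of $M$ from the resulting hyperplane arrangement, makes a second classification inside each hyperplane to treat $B$, and matches the stationary sets of the two models. It then shows that these sets are dense. Our proof needs no classification, arrangement or matching.

Two ingredients do have counterparts there. Our Step~1, with the passage from a dense set by continuity, plays the role of their density argument, which also inspects leading coefficients. Our identity \eqref{eq:key} is their stationarity equation, evaluated at the weight formed from the signed maximal minors of the Jacobian of $F$. The new observation is that this weight has degree at most one in each coordinate, so that the equation already forces the second set of concepts to be affine in each coordinate. The general plan of proving linearity first and excluding mixing afterwards was used by Buchholz \emph{et al.}~\cite{Buchholz2023} for single-node interventions. Comparing quadratic terms to exclude mixing is familiar from Gaussian nonlinear independent component analysis~\cite{Sorrenson2020}.

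\textit{Contrastive estimation---}In practice the second model is a neural encoder with a quadratic output layer, trained to reproduce the ratios~\cite{Rajendran2024,Duffy2026}. Such an encoder may have kinks, and training imposes no rank condition on its output layer. Our argument extends to this case, because the identity \eqref{eq:key} contains no derivatives.

\begin{proposition}[Exact fits recover the concepts]\label{prop:encoder}
Assume \eqref{eq:concepts}--\eqref{eq:phi} and \eqref{eq:diversity}. Let $\widetilde c:\mathcal X\to\mathbb R^d$, with $d\le r$, be continuous everywhere and differentiable on a dense set. If Eq.~\eqref{eq:same} holds for some $\widetilde M,\widetilde B\in\mathbb R^{(r+1)\times d}$ and $\widetilde\alpha\in\mathbb R^{r+1}$, then $d=r$ and Eq.~\eqref{eq:ambiguity} holds.
\end{proposition}

Locally Lipschitz maps are differentiable almost everywhere by Rademacher's theorem, so this covers encoders with ReLU or leaky ReLU activations.

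\textit{Conclusion---}Identifiability from $r+2$ environments comes down to the fact that a fractional linear function without a real pole is affine. Diversity is needed only for the system being observed: any differentiable $r$-dimensional representation that reproduces its ratios exactly through an output layer of the form \eqref{eq:same} has found its concepts.

\onecolumngrid
\vspace{2em}
\begin{center}
 \textbf{\large Appendix}
\end{center}
\vspace{1em}
\twocolumngrid
\appendix

\section*{Proof of Theorem~\ref{thm:main}}

\noindent\textit{Proof strategy.} The chain rule puts the $r$ columns of the Jacobian of $F$ in the span of the $r$ columns of the Jacobian of $\widetilde F$. Appending any one of the latter to the former gives a zero determinant, which is a linear equation for a single concept of the second model. Step~1 shows that this equation is nontrivial, Step~2 solves it along coordinate lines, and Step~3 determines the slopes.

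\begin{proof}
After an invertible linear change of latent coordinates, $c(f(z))=(z_1,\ldots,z_r)$. Put $h=\widetilde c\circ f$, and let $m_i,b_i,\widetilde m_i,\widetilde b_i$ be the columns of $M,B,\widetilde M,\widetilde B$. For all $z\in\mathbb R^n$, Eq.~\eqref{eq:same} reads
\begin{equation}\label{eq:transition}
 \widetilde F(h(z))=\alpha+\sum_{i=1}^r\bigl(\tfrac12z_i^2m_i-z_ib_i\bigr).
\end{equation}
For $y\in\mathbb R^{r+1}$ define
\begin{equation}\label{eq:delta}
 \Delta_y(z)=\det[\,z_1m_1-b_1,\ \ldots,\ z_rm_r-b_r,\ y\,],
\end{equation}
a polynomial of degree at most one in each of $z_1,\ldots,z_n$.

\emph{Step 1: Show that $\Delta_y\not\equiv0$ for $y\ne0$.} If $y\notin\operatorname{im}M$, the coefficient of $z_1\cdots z_r$ is $\det[M,y]\neq0$. Otherwise $y=M\lambda$ with some $\lambda_i\ne0$, and the coefficient of the same monomial with $z_i$ omitted is
\[
 \det[m_1,\ldots,-b_i,\ldots,m_r,M\lambda]=\lambda_i\det[M,b_i].
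\]
This is nonzero because $M$ has rank $r$ and $v$ is orthogonal to $\operatorname{im}M$ but not to $b_i$.

\emph{Step 2: Show that $h$ is affine in each coordinate.} Differentiating Eq.~\eqref{eq:transition} gives
\begin{equation}\label{eq:chain}
 z_im_i-b_i=\sum_{j=1}^r(\partial_ih_j)\,(h_j\widetilde m_j-\widetilde b_j)\qquad(i\le r).
\end{equation}
Thus, for $y=h_j(z)\widetilde m_j-\widetilde b_j$, all $r+1$ columns in Eq.~\eqref{eq:delta} lie in the span of $r$ vectors. The determinant vanishes, that is,
\begin{equation}\label{eq:key}
 \Delta_{\widetilde m_j}(z)\,h_j(z)=\Delta_{\widetilde b_j}(z).
\end{equation}
Fix $j$, a coordinate vector $\mathbf e_i$ with $i\le n$, and a point $z$ with $\Delta_{\widetilde m_j}(z)\ne0$. Restricting Eq.~\eqref{eq:key} to the line $z+s\mathbf e_i$ and dividing by $\Delta_{\widetilde m_j}(z)$ gives constants $\beta,\gamma,\delta$ with
\[
 (1+\beta s)\,h_j(z+s\mathbf e_i)=\gamma+\delta s\qquad(s\in\mathbb R).
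\]
If $\beta=0$, then $h_j$ is affine on the line. If $\beta\ne0$, setting $s=-1/\beta$ gives $\delta=\beta\gamma$, so the continuous function $h_j$ equals $\gamma$ on the line. Since $\widetilde m_j\ne0$, the points $z$ just treated are dense by Step~1. By continuity of each $h_j$, we conclude that for all $z$, $s$ and $i$,
\begin{equation}\label{eq:line}
 h(z+s\mathbf e_i)=h(z)+s\,\ell_i(z),
\end{equation}
where $\ell_i(z):=h(z+\mathbf e_i)-h(z)$.

\emph{Step 3: Compare quadratic coefficients.} Insert Eq.~\eqref{eq:line} into Eq.~\eqref{eq:transition}. The coefficients of $s^2$ give
\begin{equation}\label{eq:squares}
 \widetilde M\,\ell_i(z)^{\odot2}=
 \begin{cases}m_i,&i\le r,\\ 0,&i>r.\end{cases}
\end{equation}
As $\widetilde M$ is injective, each entry of $\ell_i$ is a continuous function on $\mathbb R^n$ with constant square. Hence $\ell_i$ is a constant vector, nonzero exactly when $i\le r$, and Eq.~\eqref{eq:line} yields
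\[
 h(z)=h(0)+z_1\ell_1+\cdots+z_r\ell_r.
\]
For $i\ne k$, the coefficients of $z_iz_k$ in Eq.~\eqref{eq:transition} now give $\widetilde M(\ell_i\odot\ell_k)=0$, so $\ell_i\odot\ell_k=0$. The supports of $\ell_1,\ldots,\ell_r$ are therefore $r$ disjoint nonempty subsets of $\{1,\ldots,r\}$, and each must be a singleton. Thus $[\ell_1,\ldots,\ell_r]=PD$, which proves Eq.~\eqref{eq:ambiguity} with $t=h(0)$.
\end{proof}

\section*{Proof of Proposition~\ref{prop:encoder}}

\begin{proof}
Append $r-d$ zero coordinates to $\widetilde c$ and $r-d$ zero columns to $\widetilde M$ and $\widetilde B$, and keep the notation above. Step~1 does not involve the second model. Equations~\eqref{eq:chain} and \eqref{eq:key} hold on the dense set where $h$ is differentiable, so Eq.~\eqref{eq:key} holds everywhere by continuity.

Suppose that some $\widetilde m_j=0$. Then Eq.~\eqref{eq:key} and Step~1 give $\widetilde b_j=0$. By Eq.~\eqref{eq:chain}, the $r$ vectors $z_im_i-b_i$ lie in the span of $r-1$ vectors for a dense set of $z$. Every $\Delta_y$ then vanishes identically, contradicting Step~1.

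Hence all $\widetilde m_j$ are nonzero, and in particular $d=r$. The remainder of Step~2 needs only this fact and continuity, so Eqs.~\eqref{eq:line} and \eqref{eq:squares} hold. The latter shows that $\operatorname{im}M\subseteq\operatorname{im}\widetilde M$. Therefore $\widetilde M$ has rank $r$, and Step~3 applies unchanged.
\end{proof}

\end{document}
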